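# Necessary and Sufficient Condition for Asymptotic Payoff Control in Repeated Games with Incomplete Information on Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-determinant strategies let one player impose a linear relation on expected payoffs. We study such control in finite repeated games where both sides have fixed private types, the controlling player observes the opponent's actions, and the relation is required in expectation over types. We determine all relations that she can enforce, with arbitrary memory and vanishing error, as the discount factor tends to one. They are given by the largest solution of the Mertens–Zamir equations, with the prior on the opponent's types replaced by weights of arbitrary sign. If each of her types would have control with slack were it public, the solution is unique, and every interior point is enforced exactly by a finite-state zero-determinant strategy at high discount factors. For an uninformed opponent, we solve the equations in closed form and characterize the existence of exact control at every fixed discount factor. We also determine the relations enforceable without discounting, which can be strictly fewer.

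## 1. Introduction

Press and Dyson [1] found that a player of the repeated prisoner's dilemma can force the two payoffs onto a line. Strategies with this ability are called zero-determinant (ZD) or, more generally, autocratic [2]. Ueda [3] identified the stage games that admit a memory-one ZD strategy without discounting. The player needs one action that keeps the relevant combination of payoffs nonnegative and another that keeps it nonpositive. Dimou and McAvoy [4] obtained the corresponding condition for discounted games and arbitrary memory. Payoff control has also been studied under imperfect monitoring [5] and in stochastic games with observed states [6, 7].

In these works, nobody holds lasting private information about payoffs. Such information is common, since a player may know the value of her help, or the cost of her effort, better than her partner does. It also changes the problem. Using information reveals it, and revelation is irreversible. A player therefore cannot switch freely between a mode that raises the payoff combination and a mode that lowers it, as she does in Refs. [3, 4].

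In this paper, we characterize payoff control under incomplete information.

- As the discount factor tends to one, the enforceable relations are determined by two functional equations built from the stage games (Theorem 1). Under a regularity condition, interior points are enforced exactly with finitely many internal states (Theorem 2).
- Against an uninformed opponent, the answer is explicit (Theorem 3). Control can exist even when it is impossible in every type's game and in the game averaged over the prior.
- Without discounting, a different formula holds (Theorem 4). A relation can be exactly enforceable for every $\delta\in[1/2,1)$ and unenforceable for $\delta=1$. Under complete information, discounting only removes relations.

The closest earlier results concern the value of zero-sum repeated games, due to Aumann, Maschler and Stearns [8] and to Mertens and Zamir [9]. They describe inequalities that a player can guarantee. We show that equalities obey the same formulas once the opponent's types may receive negative weights. To our knowledge, this connection is new.

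Several tools come from that literature. Splitting and the exhaustion of information are from Ref. [8], and extreme-point arguments are from Refs. [9, 10]. Heuer [11] combined splitting with Blackwell's approachability [12]. Our exact construction adapts self-generation and smoothing [13].

Section 2 defines the model and extends ZD strategies to it. Section 3 contains the theorems and examples. Section 4 discusses what remains open.

## 2. Preliminaries

All sets of types, actions and signals are finite. A type $k\in K$ is drawn once from a prior $p\in\Delta(K)$ and told to player 1. Player 2 may stand for several opponents who share their information. In each round, the players simultaneously choose $a\in A_1$ and $b\in A_2$, and a signal $z$ is drawn with probability $\pi^k(z|a,b)$. Player 2 observes $(b,z)$, and player 1 observes $(a,b,z)$. The classical case is $z=a$, but the signal may also be noisy or contain payoffs.

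The quantity to be controlled is a vector $B^k(a,b)\in\mathbb R^r$, scaled so that its Euclidean norm is at most one. We write $B_t$ for its value in round $t$. For behavior strategies $\sigma,\tau$ of the two players and $0<\delta<1$, put
$$\gamma_\delta(p,\sigma,\tau):=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E[B_t].$$

**Definition 1.** The strategy $\sigma$ *enforces $c$ with error $\varepsilon$* if $|\gamma_\delta(p,\sigma,\tau)-c|\le\varepsilon$ for all $\tau$. We define three sets of pairs $(p,c)$.

- $W_\delta$: some strategy enforces $c$ exactly at the discount factor $\delta$.
- $W$: the least error with which $c$ can be enforced tends to zero as $\delta\to1$.
- $W_1$: some $\sigma$ satisfies $T^{-1}\sum_{t\le T}\mathbb E[B_t]\to c$ for every $\tau$.

If player 2 has no private information, we take $r=1$ and $B^k=\sum_j\alpha_js_j^k$, where $s_j^k$ is the payoff of player $j$. Enforcing $c=-\alpha_0$ then means enforcing the relation $\alpha_0+\sum_j\alpha_j\mathcal S_j=0$ between expected payoffs.

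Suppose instead that player 2 has a private type $l\in\{1,\dots,r\}$, drawn with probability $\rho(l|k)$, which affects payoffs but not signals. We then take
$$B^k_l:=\rho(l|k)\sum_j\alpha_js_j^{kl}.$$
Each type $l$ chooses its own strategy, so the oscillation of $\sum_j\alpha_j\mathcal S_j$ is the sum of the oscillations of the $r$ coordinates. Hence the relation can be enforced, exactly or with vanishing error, if and only if vectors with $\sum_lc_l=-\alpha_0$ can be. For $\delta=1$, the coordinates converge along a common subsequence of horizons, which is all that our necessity proof uses.

### 2.1. Non-revealing actions and envelopes

For a belief $q\in\Delta(K)$ and $x=(x^k)\in\Delta(A_1)^K$, let $B_q(x,b):=\sum_kq(k)B^k(x^k,b)$. We call $x$ *non-revealing at $q$* if, for every $b$, the law of $z$ is the same for all $k$ with $q(k)>0$. Let $X(q)$ be the set of such $x$, and put
$$u(q,\lambda):=\max_{x\in X(q)}\min_b\ \lambda\cdot B_q(x,b)\qquad(\lambda\in\mathbb R^r),$$
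with $\max\emptyset=-\infty$. The graph of $X$ is closed, so $u$ is upper semicontinuous. Thus
$$N:=\{(q,c):\lambda\cdot c\le u(q,\lambda)\ \text{for all }\lambda\}$$
is compact. Its definition is Blackwell's condition [12] for approaching $c$ without revealing anything.

For $C\subset\Delta(K)\times\mathbb R^r$, we write $C(q):=\{c:(q,c)\in C\}$. A compact convex $C$ is determined by its support function
$$f_C(q,\lambda):=\max_{c\in C(q)}\lambda\cdot c,$$
which is concave and upper semicontinuous in $q$.

A *splitting* of $p$ is a finite convex combination $p=\sum_i\mu_iq_i$ with all $\mu_i>0$. We define $\operatorname{cav}g(p)$ as the supremum of $\sum_i\mu_ig(q_i)$ over splittings of $p$. If $g$ is upper semicontinuous, the supremum is attained and $\operatorname{cav}g$ is upper semicontinuous. We write $\operatorname{cav}_E$ when the $q_i$ are restricted to a set $E$, and $\operatorname{vex}_Eg:=-\operatorname{cav}_E(-g)$.

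For a positively homogeneous function $g$ of $\lambda$, its convex envelope $\operatorname{Vex}g$ is the support function of $\{c:\lambda\cdot c\le g(\lambda)\text{ for all }\lambda\in\mathbb R^r\}$.

Player 1 carries out a splitting by privately drawing $i$ with probability $\mu_iq_i(k)/p(k)$. Then $i$ has law $\mu$, and $k$ has law $q_i$ given $i$. Consequently, $W_\delta$ and $W_1$ are convex.

### 2.2. ZD strategies with beliefs

An *internal state* is a triple $(q,w,x)$ consisting of a belief $q$, a promise $w\in\mathbb R^r$, and $x\in X(q)$. A family of internal states is *closed* if there are finitely supported probabilities $Q(j|i,b)$ on it such that
$$\sum_jQ(j|i,b)\,q_j=q_i,\qquad w_i-\delta\sum_jQ(j|i,b)\,w_j=(1-\delta)B_{q_i}(x_i,b)\tag{1}$$
for all $i,b$. The second identity is the Press–Dyson relation for internal states. With $\kappa:=(1-\delta)/\delta$, closedness says that every *successor*
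$$\bigl(q_i,\ w_i+\kappa\,[w_i-B_{q_i}(x_i,b)]\bigr)\tag{2}$$
lies in the convex hull of the points $(q_j,w_j)$.

**Definition 2.** Given a closed family and $(p,c)=\sum_i\mu_i(q_i,w_i)$, player 1 draws her initial state by splitting. In state $i$, type $k$ plays $x_i^k$ and then moves to $j$ with probability $Q(j|i,b)q_j(k)/q_i(k)$. If the family is finite, we call this a *ZD strategy*.

**Lemma 1.** *The strategy of any closed family satisfies, for all $\tau$ and $T$,*
$$c=(1-\delta)\sum_{t\le T}\delta^{t-1}\mathbb E[B_t]+\delta^T\,\mathbb E[w_{i_{T+1}}].$$
*In particular, a ZD strategy enforces $c$ exactly.*

*Proof.* By induction, the probability of $(k,i_1,b_1,z_1,\dots,i_t)$ is $q_{i_t}(k)$ times a factor independent of $k$. Indeed, the probabilities of $b_t$ and $z_t$ do not depend on $k$ in the support of $q_{i_t}$, and the transition replaces $q_{i_t}(k)$ by $q_{i_{t+1}}(k)$.

Given the history of states, actions $b$ and signals, and given $b_t$, the mean of $B_t$ is therefore $B_{q_{i_t}}(x_{i_t},b_t)$. The next state has law $Q(\cdot|i_t,b_t)$. Now Eq. (1) telescopes. □

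### 2.3. Posteriors

Fix $\sigma$. A history $h$ of player 2 with positive probability $P(h)$ determines a posterior $p_h$ and a continuation strategy of player 1, obtained by averaging over her unobserved past. Neither depends on $\tau$. The posteriors $p_t$ at the start of each round form a martingale.

**Lemma 2.** *Suppose that $\sigma$ enforces $c$ with error $\varepsilon$. Let $d_h$ be the diameter of the set of continuation payoffs that player 2 can produce after $h$. For every $\tau$ and $T$, summing over histories of length $T$,*
$$\delta^T\sum_hP(h)\,d_h\le2r\varepsilon.$$

*Proof.* Player 2 chooses his continuations independently after different histories. In each coordinate, the continuation oscillations weighted by $\delta^TP(h)$ therefore sum to at most $2\varepsilon$. Sum over the coordinates. □

**Lemma 3.** *Let $p\in\Delta(K)$, $|\lambda|\le1$ and $d>u(p,\lambda)$. There is $L$ such that, for every prior and every $\sigma$, some $\tau$ satisfies*
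$$\mathbb E[\lambda\cdot B_t]\le d+L\,\mathbb E|p_{t+1}-p|^2\qquad\text{for all }t.$$

*Proof.* Let $q'$ be the posterior after one round with belief $q$, action $x$ and uniformly random $b$. The function
$$J(q,x):=|q-p|^2+\mathbb E|q'-q|^2$$
is continuous, and it vanishes exactly when $q=p$ and $x\in X(p)$. Choose $\eta\in(0,1)$ with $u(p,\lambda)<d-2\eta$. On the compact set where $\min_b\lambda\cdot B_q(x,b)\ge d-2\eta$, the function $J$ is bounded away from zero. Hence, for some $L'\ge0$,
$$\min_b\lambda\cdot B_q(x,b)\le d-2\eta+L'J(q,x)\qquad\text{for all }q,x.$$

At each history, player 2 computes $q=p_t$ and the conditional laws $x^k$ of the next action. He plays a minimizing $b$ with probability $1-\eta$ and a uniform $b$ otherwise. The conditional mean of $\lambda\cdot B_t$ is at most $d+L'J$, and that of $|p_{t+1}-p|^2$ is at least $\eta J$. Take $L=L'/\eta$. □

## 3. Results

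### 3.1. Necessary and sufficient condition for payoff control

We consider the equations
$$f=\operatorname{cav}\min\{u,f\},\tag{3}$$
$$f=\operatorname{Vex}\max\{u,f\}\tag{4}$$
on $\Delta(K)\times\mathbb R^r$, where $\operatorname{cav}$ acts on the belief and $\operatorname{Vex}$ on $\lambda$. With $\lambda$ confined to a probability simplex, these are the equations of Mertens and Zamir [9]. We say that a compact convex set $C$, possibly empty, solves an equation if $f_C$ does.

**Theorem 1.** *The set $W$ is the largest compact convex solution of Eqs. (3) and (4). Thus $c$ can be enforced at the prior $p$ with vanishing error as $\delta\to1$ if and only if*
$$\lambda\cdot c\le f_W(p,\lambda)\qquad\text{for all }\lambda\in\mathbb R^r.$$
*In that case, error $2\sqrt{1-\delta}$ is attainable for every $\delta<1$. Otherwise, the error is bounded away from zero as $\delta\to1$.*

We first show that Eq. (3) splits the target together with the belief.

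**Lemma 4.** *Let $C$ solve Eq. (3), let $(q,c)\in C$, and suppose that $e\cdot c=f_C(q,e)$. Then $(q,c)$ is a finite convex combination of points $(q_i,c_i)\in C$ with*
$$f_C(q_i,e)=e\cdot c_i\le u(q_i,e).$$

*Proof.* Put $G(\lambda):=\{(q',c')\in C:\lambda\cdot c'\le u(q',\lambda)\}$. For any $\lambda$, Eq. (3) gives a splitting with
$$f_C(q,\lambda)=\sum_i\mu_i\min\{u,f_C\}(q_i,\lambda).$$
Concavity forces $f_C(q_i,\lambda)\le u(q_i,\lambda)$ for each $i$. Averaging maximizers in the fibers $C(q_i)$ yields a maximizer $c_\lambda$ of $\lambda$ on $C(q)$ with $(q,c_\lambda)\in\operatorname{conv}G(\lambda)$.

Take $\lambda_n=e+e'/n$ with $e'$ arbitrary. Since $\lambda_n\cdot c_{\lambda_n}\ge\lambda_n\cdot c$ and $e\cdot c_{\lambda_n}\le e\cdot c$, we have $e'\cdot c_{\lambda_n}\ge e'\cdot c$. By Carathéodory's theorem and the upper semicontinuity of $u$, every limit point of $(q,c_{\lambda_n})$ lies in $\operatorname{conv}G(e)$.

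Thus no $e'$ separates $c$ from the compact convex fiber of $\operatorname{conv}G(e)$ over $q$. It follows that $(q,c)\in\operatorname{conv}G(e)$. The equalities $e\cdot c_i=f_C(q_i,e)$ follow from concavity. □

*Proof of Theorem 1.*

(Sufficiency) Let $C$ solve Eq. (3). Then $f_C(q,\lambda)\le|\lambda|$, so $|c|\le1$ on $C$. We construct a closed family starting from any $(p,c_0)\in C$.

Given $(q,w)$ with $C(q)\ne\emptyset$, let $c$ be the point of $C(q)$ nearest to $w$, and let $e=w-c$. Then $e\cdot c=f_C(q,e)$. By Lemma 4, $(q,w)$ is a convex combination of points $(q_i,c_i+e)$ for which some $x_i\in X(q_i)$ satisfies
$$e\cdot B_{q_i}(x_i,b)\ge e\cdot c_i\qquad\text{for all }b.\tag{5}$$
We take the triples $(q_i,c_i+e,x_i)$ as internal states and apply the same step to their successors $(q_i,w')$. These satisfy
$$\delta(w'-c_i)=e+(1-\delta)\,[c_i-B_{q_i}(x_i,b)].$$
By Eq. (5), the offsets in consecutive rounds obey
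$$\delta^2|e_{t+1}|^2\le|e_t|^2+4(1-\delta)^2.$$
As $e_1=0$, this gives $\delta^{2T}|e_{T+1}|^2\le4(1-\delta)$. By Lemma 1, the strategy enforces $c_0$ with error $2\sqrt{1-\delta}$. In particular, $C\subset W$.

(Necessity) Let $V$ be the set of limits of pairs $(p_n,c_n)$ that are enforced with errors $\varepsilon_n\to0$ at some discount factors $\delta_n\to1$. It is compact and contains $W$. If $V$ is nonempty, we claim that it has the following property:

(∗) Every linear function $\ell(q,c)=\nu\cdot q+\lambda\cdot c$ has a maximizer $(p,c)$ on the set with $\lambda\cdot c\le u(p,\lambda)$.

Scale $\ell$ so that $|\lambda|\le1$, and let $H$ be its maximum on $V$. Among the maximizers, choose $(p,c)$ with the largest $|p|$. Take a sequence of strategies witnessing $(p,c)\in V$. Fix $d>u(p,\lambda)$, and let player 2 respond as in Lemma 3.

Fix $s\in(0,1/2)$ and choose $T_n$ with $\delta_n^{T_n}\to1-s$. Along a subsequence, the joint law of the posterior and the continuation payoff after $T_n$ rounds converges to a law $m_s$. Its mean belief is $p$. By Lemma 2, the continuation errors tend to zero in probability, so $m_s$ is supported on $V$.

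Along a further subsequence, the normalized discounted mean of $\lambda\cdot B_t$ over the first $T_n$ rounds converges to some $g_s\in[-1,1]$. Decomposing the payoff at $T_n$ gives
$$\lambda\cdot c=sg_s+(1-s)\int\lambda\cdot c'\,dm_s(q,c'),$$
or equivalently,
$$s\,(g_s-\lambda\cdot c)=(1-s)\int(H-\ell)\,dm_s\ \ge0.\tag{6}$$
Since $\mathbb E|p_t-p|^2$ is nondecreasing in $t$, Lemma 3 yields
$$\lambda\cdot c\le g_s\le d+L\int|q-p|^2\,dm_s.\tag{7}$$

Now let $s\to0$. By Eq. (6), any limit $m_0$ of $m_s$ is supported on maximizers of $\ell$. Our choice of $p$ then gives
$$\int|q-p|^2dm_0=\int|q|^2dm_0-|p|^2\le0.$$
Thus Eq. (7) implies $\lambda\cdot c\le d$. As $d>u(p,\lambda)$ was arbitrary, (∗) follows.

(The equations) Property (∗) passes from a compact set to its convex hull. For a compact convex $C$, it says that $f_C(\cdot,\lambda)$ and $\operatorname{cav}\min\{u,f_C\}(\cdot,\lambda)$ have equal maxima after adding any linear function. Both are concave and upper semicontinuous, so they coincide, and $C$ solves Eq. (3). The empty set also solves Eq. (3). The sufficiency part now gives
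$$\operatorname{conv}V\subset W\subset V.$$
Hence $W=V$ is the largest solution of Eq. (3), and both statements about errors hold.

It remains to prove Eq. (4). Fix $p$ and put
$$F:=\{c:\lambda\cdot c\le\max\{u,f_W\}(p,\lambda)\text{ for all }\lambda\}\supset W(p).$$
The compact set $W\cup(\{p\}\times F)$, if nonempty, has property (∗). Indeed, if the maximum of $\ell$ is attained on $W$, we use (∗) for $W$. Otherwise it is attained at some $(p,c)$ with $c\in F$ and $\lambda\cdot c>f_W(p,\lambda)$, which forces $\lambda\cdot c\le u(p,\lambda)$.

This set is therefore contained in $W$. Hence $F=W(p)$, which is Eq. (4). □

### 3.2. Exact control by ZD strategies

We call the game *regular* if $N(q)$ has nonempty interior at every vertex $q$ of $\Delta(K)$. That is, each type of player 1 would have control with slack if that type were public. For $r=1$, this is the strict, mixed-action form of the condition of Ref. [3], imposed on each type's game. It holds, for example, when every type's game is a prisoner's dilemma and $B$ is the opponent's payoff.

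**Theorem 2.** *In a regular game, $W$ is the only compact convex solution of Eqs. (3) and (4). Every interior point of $W(p)$ is enforced exactly by a ZD strategy for all $\delta$ sufficiently close to one.*

*Proof.* Subtracting a constant vector $c^k$ from each $B^k$ translates the fibers by $\sum_kq(k)c^k$ and preserves the equations. After rescaling, we may assume that $N(q)$ contains the ball of radius $R>0$ about zero at every vertex.

Every solution $C$ contains $N$ by Eq. (4). By convexity, all its fibers contain this ball, so $f_C(q,\lambda)\ge R|\lambda|$. Given $q$ and $\eta\in(0,1)$, every belief $q'$ close enough to $q$ has the form $(1-\eta)q+\eta q''$ with $q''\in\Delta(K)$. Hence
$$C(q')\supset(1-\eta)\,C(q).\tag{8}$$
Together with the compactness of $C$, this shows that $f_C$ is continuous.

(Uniqueness) Let $C$ be a solution. Theorem 1 gives $C\subset W$. Suppose that the maximum $\theta$ of $f_W/f_C$, over beliefs and unit vectors, exceeds one. Among the beliefs at which it is attained, choose $p$ with the largest norm.

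There is $c\in W(p)$ such that $c/\theta$ lies on the boundary of $C(p)$. By Eq. (4) and compactness of the unit sphere, some unit $\lambda$ satisfies $\lambda\cdot c/\theta=\max\{u,f_C\}(p,\lambda)$. Therefore
$$u(p,\lambda)\le f_C(p,\lambda)<\theta f_C(p,\lambda)=f_W(p,\lambda).\tag{9}$$
Equation (3) for $W$ gives a splitting with
$$f_W(p,\lambda)=\sum_i\mu_i\min\{u,f_W\}(q_i,\lambda)\le\theta\sum_i\mu_if_C(q_i,\lambda)\le\theta f_C(p,\lambda).$$
Equality holds throughout, so the ratio $\theta$ is attained at every $q_i$. By the choice of $p$ and strict convexity of the squared norm, all $q_i$ equal $p$. Then $f_W(p,\lambda)\le u(p,\lambda)$, contradicting Eq. (9).

(Construction) An interior point of $W(p)$ lies in $\theta W(p)$ for some $\theta\in(0,1)$. For $\varepsilon>0$, define the compact convex set
$$C_\varepsilon:=\{(q,\theta c+e):(q,c)\in W,\ |e|\le\varepsilon\}.$$
We fix $\varepsilon=(1-\theta)R/2$, so that $C_\varepsilon\subset W$.

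A boundary point of a fiber $C_\varepsilon(q)$ has the form $\theta c+e$, with $|e|=\varepsilon$ and $e\cdot c=f_W(q,e)$. By Lemma 4, $C_\varepsilon$ is thus the convex hull of the points $(q,w)=(q,\theta c+e)$ with
$$(q,c)\in W,\qquad|e|=\varepsilon,\qquad R\varepsilon\le e\cdot c\le u(q,e).$$
Call these points *good*. At a good point, choose $x$ attaining $u(q,e)$. For every $b$,
$$e\cdot[B_q(x,b)-w]\ge(1-\theta)R\varepsilon-\varepsilon^2=\varepsilon^2.$$
If $\kappa\le\varepsilon^2/4$, the successor $(q,w')$ in Eq. (2) satisfies
$$|w'-\theta c|^2\le\varepsilon^2-2\kappa\varepsilon^2+4\kappa^2\le(1-\kappa)\varepsilon^2.$$
All successors therefore lie in $C_{\varepsilon'}$, where $\varepsilon'=\varepsilon\sqrt{1-\kappa}<\varepsilon$.

By Eq. (8), every point of $C_{\varepsilon'}$ has a neighborhood in $\Delta(K)\times\mathbb R^r$ that is a polytope contained in $C_\varepsilon$. Finitely many such polytopes cover $C_{\varepsilon'}$, and each of their vertices is a finite convex combination of good points. These good points form a finite closed family whose convex hull contains the target. Lemma 1 completes the proof. □

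### 3.3. Uninformed opponents

Let $r=1$, with no regularity assumption. We write
$$u^+(q):=\max_{x\in X(q)}\min_bB_q(x,b),\qquad u^-(q):=\min_{x\in X(q)}\max_bB_q(x,b),$$
with $\min\emptyset=+\infty$. Then $N(q)=\{c:u^-(q)\le c\le u^+(q)\}$.

Let $Z_\delta$ be the set of beliefs $q$ for which there are $x^+,x^-\in X(q)$ and numbers $m\le M$ such that, for all $b$,
$$0\le\kappa\,[B_q(x^+,b)-M]\le M-m,\qquad 0\le\kappa\,[m-B_q(x^-,b)]\le M-m.\tag{10}$$
This is the two-action condition of Refs. [3, 4], applied to the non-revealing game at $q$. The sets $Z_\delta$ increase with $\delta$. Their union consists of the beliefs where $u^-<u^+$, or where some $x\in X(q)$ makes $B_q(x,\cdot)$ constant. Put
$$D:=\operatorname{conv}\{q:u^-(q)\le u^+(q)\},\qquad D^*:=\operatorname{conv}\bigcup_{\delta<1}Z_\delta.$$

**Theorem 3.** *Let $r=1$.*

(i) *For each $\delta\in(0,1)$, some strategy enforces some constant exactly if and only if $p\in\operatorname{conv}Z_\delta$. In that case, there is a ZD strategy with at most $2|K|$ internal states.*

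(ii) *The set $W(p)$ is empty for $p\notin D$, and*
$$W(p)=\bigl[\operatorname{vex}_Du^-(p),\ \operatorname{cav}_Du^+(p)\bigr]\qquad(p\in D).$$

(iii) *For $p\in D^*$, let $I(p):=[\operatorname{vex}_{D^*}u^-(p),\operatorname{cav}_{D^*}u^+(p)]$. Every interior point of $I(p)$ is enforced exactly by a ZD strategy for all $\delta$ close to one. Conversely, if $z=a$, every point of $W_\delta(p)$ is within $\sqrt{|K|(1-\delta)}$ of $I(p)$.*

*Proof.* (i) (Sufficiency) By Eq. (10), the states $(q,M,x^+)$ and $(q,m,x^-)$ form a closed family. Split $p$ into at most $|K|$ beliefs in $Z_\delta$ and take the union of their families.

(Necessity) Behavior strategies form a compact set in the product topology, and $\gamma_\delta$ is continuous in $(p,\sigma)$. Hence $W_\delta$ is compact and convex, as is its projection $D_\delta$ on beliefs. By Lemma 2 with $\varepsilon=0$, every continuation of an exactly enforcing strategy is exactly enforcing. All posteriors therefore stay in $D_\delta$.

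Let $q$ be an extreme point of $D_\delta$, and write $W_\delta(q)=[m,M]$. Consider a strategy enforcing $M$ at $q$. For each first action $b$, the posteriors lie in $D_\delta$ and have mean $q$, so they all equal $q$. The first action $x^+$ of the strategy is thus non-revealing. Moreover,
$$M=(1-\delta)B_q(x^+,b)+\delta w_b$$
for some $w_b\in[m,M]$. This is the first half of Eq. (10), and a strategy enforcing $m$ gives the second. Every extreme point of $D_\delta$ therefore lies in $Z_\delta$.

(ii) At an extreme point $q$ of the projection of $W$, Eq. (3) gives $f_W(q,\cdot)\le u(q,\cdot)$, so $N(q)\ne\emptyset$. Since also $N\subset W$, the projection is $D$.

Write $W(q)=[m(q),M(q)]$ on $D$. Equation (3) gives $M\le\operatorname{cav}_Du^+$. Equation (4) reads
$$[m,M]=[\min\{m,u^-\},\max\{M,u^+\}],$$
so $M\ge u^+$ on $D$. As $M$ is concave, $M=\operatorname{cav}_Du^+$. The argument for $m$ is symmetric.

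(iii) Let $c$ be interior to $I(p)$. Choose two splittings of $p$ within $D^*$ with
$$\sum_j\mu'_ju^-(q'_j)\le c\le\sum_i\mu_iu^+(q_i).$$
By the construction in (i), there is one finite family, closed for all large $\delta$, whose convex hull has nonempty fibers over all $q_i$ and $q_j'$.

Whenever $u^+(q_i)$ lies above its fiber, add the state $(q_i,u^+(q_i),x_i)$ with $x_i$ attaining $u^+(q_i)$. Its successors have promises in $[u^+(q_i)-2\kappa,\,u^+(q_i)]$. For small $\kappa$, they lie in the enlarged hull. Treat the $q'_j$ symmetrically. The new family is closed for large $\delta$, and its fiber over $p$ contains points on both sides of $c$. Lemma 1 applies.

For the converse, we use the estimate of Ref. [8]. At each history, the average $\bar x=\sum_kp_t(k)x^k$, played by all types, is non-revealing. Let player 2 minimize against it. Since $z=a$, Bayes' rule gives
$$\sum_kp_t(k)\|x^k-\bar x\|_1=\mathbb E\bigl[\|p_{t+1}-p_t\|_1\mid h\bigr].$$
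Hence $\mathbb E[B_t]\le\mathbb E[u^+(p_t)]+\mathbb E\|p_{t+1}-p_t\|_1$.

Under exact enforcement, $p_t\in D_\delta\subset D^*$, so the first term is at most $\operatorname{cav}_{D^*}u^+(p)$. Since $\sum_t\mathbb E|p_{t+1}-p_t|^2\le1$, the Cauchy–Schwarz inequality bounds the discounted mean of the second by $\sqrt{|K|(1-\delta)}$. The lower bound is symmetric. □

In a regular game, $D=D^*=\Delta(K)$. The endpoints in (ii) are then the two Aumann–Maschler values, obtained when player 1 minimizes or maximizes $B$. A sufficiently patient player can fix the expected payoff exactly at any number strictly between them.

### 3.4. Relation to games without discounting

**Theorem 4.** *For every $r$, we have $W_1=\operatorname{conv}N$. Equivalently,*
$$f_{W_1}=\operatorname{cav}\operatorname{Vex}u.$$

*Proof.* (Sufficiency) Let $(q,c)\in N$. Put $e_t:=\sum_{s<t}[c-B_q(x_s,b_s)]$, and play $x_t\in X(q)$ with $e_t\cdot B_q(x_t,b)\ge e_t\cdot c$ for all $b$. The posterior remains $q$, and $|e_{t+1}|^2\le|e_t|^2+4$. The expected average therefore tends to $c$. Convexity of $W_1$ gives $\operatorname{conv}N\subset W_1$.

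(Necessity) Suppose that, along a fixed sequence of horizons, the expected averages under $\sigma$ tend to $c$ for every $\tau$. Given $\eta>0$, choose $\tau^0$ and $n$ such that $\mathbb E|p_{n+1}|^2$ is within $\eta$ of its supremum over all strategies of player 2 and all dates.

For each history $h$ of length $n$ reached under $\tau^0$, let $v_h$ be the supremum of $\mathbb E[|p_t-p_h|^2\mid h]$ over continuations and later dates. Continuations can be chosen independently, and this expectation is nondecreasing in $t$. Hence
$$\sum_hP(h)\,v_h\le\eta.\tag{11}$$

Pass to a subsequence of horizons along which the continuation averages under $\tau^0$ converge to vectors $c_h$. Changing $\tau^0$ only after $h$ shows that every continuation after $h$ has the same limit $c_h$. Moreover, $\sum_hP(h)(p_h,c_h)=(p,c)$.

Let $m$ be a limit of the laws of $(p_h,c_h)$ as $\eta\to0$, and let $(q,c')$ lie in its support. By Eq. (11), this point is a limit of pairs $(p_h,c_h)$ with $v_h\to0$. For $|\lambda|\le1$ and $d>u(q,\lambda)$, Lemma 3 applied after $h$ gives
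$$\lambda\cdot c_h\le d+L\,(|p_h-q|^2+v_h).$$
Thus $\lambda\cdot c'\le d$, and so $(q,c')\in N$. The mean of $m$ is $(p,c)$, which therefore lies in $\operatorname{conv}N$. □

Without discounting, one initial splitting achieves everything. With discounting, player 1 can also let the date of a splitting depend on the opponent's behavior.

### 3.5. Examples

We take $z=a$ throughout and ignore the scaling of $B$.

**Discounting can help.** Let $p$ be the probability of the first of two types, and let
$$B^1=\begin{pmatrix}1&0&1\\0&0&0\end{pmatrix},\qquad B^2=\begin{pmatrix}0&0&0\\0&1&1\end{pmatrix}.$$
Then $u^+(q)=q(1-q)$ and $u^-(q)=\min\{q,1-q\}$. The inequality $u^-\le u^+$ holds only at $q=0$ and $q=1$. Theorems 3 and 4 give
$$W(p)=[0,\,p(1-p)],\qquad W_1(p)=\{0\}.$$

For $p=1/2$ and $\delta\ge1/2$, the following ZD strategy enforces $1/4$ exactly. Player 1 mixes the rows equally. Each time player 2 chooses the third column, she switches with probability $(1-\delta)/\delta$ to her type's zero row forever. Equation (1) holds with promise $1/4$ before the switch and $0$ after it.

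**Partial disclosure can create control.** Let $a,b\in\{-1,1\}$, and take three types with
$$B^1=2a+3b,\qquad B^2=-2a+3b,\qquad B^3=-b.$$
With $t(q):=q(1)+q(2)$, we have
$$u^+(q)=-u^-(q)=2|q(1)-q(2)|-|4t(q)-1|.$$
Control is impossible in each type's game. It is also impossible in the averaged game at $p=(1/5,1/5,3/5)$.

However, $u^+\le2t-|4t-1|$, and this concave bound is attained by splitting, at fixed $t$, into beliefs with $q(1)=0$ or $q(2)=0$. Hence $D=\{1/6\le t\le1/2\}$ and $D^*=\{1/6<t<1/2\}$. At the prior above, a sufficiently patient player enforces any given $c\in(-1/5,1/5)$ exactly.

**Negative weights matter.** Consider a donation game in which only player 2 has private information. His payoff is $ga-h_lb$ with $a,b\in\{0,1\}$, and his two equally likely costs satisfy $0<h_1<h_2<g$. Each type alone can be equalized. For $\lambda=(1,-1)$, however,
$$u(\lambda)+u(-\lambda)=-(h_2-h_1)/2<0,$$
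so $W$ is empty. Any uncertainty about the cost destroys all equalizers, whatever their memory.

## 4. Concluding Remarks

We have characterized the linear payoff relations that a player can enforce when both sides have private types, both in the patient limit and without discounting. The two answers are the Mertens–Zamir equations and the Aumann–Maschler–Stearns formula, extended to signed weights. Against an uninformed opponent, the two-action condition of Refs. [3, 4] retains a precise role. It need not hold in the true game, but the prior must be an average of beliefs at which it holds.

The relations hold in expectation over the controlling player's type. This is the expectation that governs the opponent's incentives. Requiring a relation separately for each of her types would remove any benefit of secrecy. None of the constructed strategies uses $z$, so the results also hold when she does not observe the opponent's signals.

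Two questions remain when the opponent is informed. We have proved uniqueness and exact enforcement only for regular games. We also have no quantitative bound on the number of internal states in Theorem 2.
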